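# Uniqueness of Expected Residual Solutions to Stochastic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear complementarity problem is uniquely solvable for every vector $q$ exactly when its matrix $M$ is a P matrix. We study the same question for the expected residual minimization (ERM) problem with a fixed matrix and a bounded random vector $q$. We first consider regular NCP functions, which are locally Lipschitz, dominate a multiple of the natural residual, and satisfy a sign condition and a directional differentiability condition. Some regular function gives a unique solution for every random $q$ if and only if $M$ is positive definite, and necessity holds already for two scenarios. For the "min" function, the identity is the only matrix with this property. For the Fischer-Burmeister function, the exact condition is $\|M-(1+\sqrt2)I\|^2\le 2+2\sqrt2$. Without regularity, an indefinite matrix can have the property. However, we construct a P matrix of order 8 for which it fails under every choice of locally Lipschitz coercive NCP functions, even if each row has its own function.

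**Key words.** Stochastic linear complementarity problem, expected residual minimization, NCP function, uniqueness, P matrix.

**AMS subject classifications.** 90C33, 90C15

## 1 Introduction

The stochastic linear complementarity problem (SLCP) with a fixed matrix $M\in R^{n\times n}$ and a random vector $q(\omega)$ is the system

$$x\ge0,\quad Mx+q(\omega)\ge0,\quad x^T(Mx+q(\omega))=0. \tag{1.1}$$

Chen and Fukushima [4] proposed to choose $x$ by solving the *expected residual minimization* (ERM) problem

$$\min_{x\ge0}\ f(x):=\mathbf E[F(x,q(\omega))],\qquad F(x,q):=\sum_{i=1}^n\phi(x_i,(Mx+q)_i)^2. \tag{1.2}$$

Here $\phi$ is an NCP function, meaning that it vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. They used $\min(a,b)$ and the Fischer-Burmeister (FB) function $a+b-\sqrt{a^2+b^2}$ [10].

Remark 2.1 of [4] compares two facts. P matrices characterize unique solvability of the deterministic problem for all $q$ [7, 15], and $R_0$ matrices characterize boundedness of the ERM solution set for all $q(\omega)=\bar q+T\omega$. This raises the question of when boundedness can be improved to uniqueness. The P property is not enough.

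**Example 1.** Take the "min" function, $n=1$ and $M=7$, and let $q$ equal $-4$ or $-5$ with probability $1/2$ each. Then

$$f(x)=\begin{cases}\frac12[(7x-4)^2+(7x-5)^2]&0\le x\le 2/3\\ \frac12[x^2+(7x-5)^2]&2/3\le x\le5/6\\ x^2&x\ge5/6.\end{cases}$$

The minimum value $1/4$ is attained at both $9/14$ and $7/10$.

One might hope to repair every such example by adapting the NCP function to the matrix. This paper shows how far that is possible.

Much of the later work on ERM concerns existence, boundedness and error bounds. Fang, Chen and Fukushima [9] characterize nonempty bounded solution sets by stochastic $R_0$ matrices. Chen, Zhang and Fukushima [6] treat monotone problems, and Luo and Lu [12] treat stochastic P functions. The results closest to ours are sufficient conditions for convexity. Peng [14] gives such conditions for the implicit Lagrangian of Mangasarian and Solodov [13]. Agdeppa, Yamashita and Fukushima [1] obtain convex ERM models under positive definiteness, and Chen, Wets and Zhang [5] obtain a different convex model under positive semidefiniteness. We know of no earlier converse that assumes only uniqueness. Such a converse requires more than a proof of nonconvexity, because Theorem 4.1 below gives nonconvex ERM problems with a unique solution for every bounded random $q$.

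Only the values of $\phi$ on the half-plane $H:=\{(a,b)\mid a\ge0\}$ enter (1.2), and all assumptions on $\phi$ refer to $H$. We call $\phi$ *coercive* if $|\phi(a,b)|\to\infty$ whenever $|\min(a,b)|\to\infty$. This is the property used for existence in [4]. We call $\phi$ *regular* if it satisfies the following conditions.

- **(R1)** $\phi$ is locally Lipschitz, and $|\phi(a,b)|\ge c|\min(a,b)|$ for some $c>0$.
- **(R2)** $|\phi(a,b)|\le|\phi(0,b)|$ whenever $a\ge0>b$.
- **(R3)** The limit $\phi_0(a,b):=\lim_{t\downarrow0}|\phi(ta,tb)|/t$ exists on $H$, and $\phi_0(\cdot,-1)$ has a right derivative at $0$.

Condition (R3) holds for every locally Lipschitz semialgebraic function. The "min" function, the FB function, the penalized FB function [3], the Kanzow-Kleinmichel functions [11] and the square root of the implicit Lagrangian are all regular.

Let $\mathcal U(\phi)$ be the set of matrices for which (1.2) has exactly one solution for every bounded random $q$. Define $\mathcal U_2(\phi)\supseteq\mathcal U(\phi)$ in the same way, using only random vectors with at most two values. For $\alpha\ge1$, put

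$$\begin{aligned}\mathcal B_\alpha&:=\{M\mid \|M-\alpha I\|\le\sqrt{\alpha^2-1}\}\\&\phantom{:}=\{M\mid \|v\|^2+\|Mv\|^2\le2\alpha\, v^TMv\ \text{ for all }v\}.\end{aligned} \tag{1.3}$$

These balls increase with $\alpha$. Their union is the set of positive definite matrices, which need not be symmetric.

The paper proceeds as follows. Section 2 shows that, for regular $\phi$, the class $\mathcal U_2(\phi)$ lies in one of the balls (1.3), and deduces the characterization by positive definiteness. Section 3 identifies the classes of the "min" and FB functions as $\mathcal B_1=\{I\}$ and $\mathcal B_{1+\sqrt2}$. Section 4 shows that regularity cannot simply be omitted, and constructs a P matrix that defeats all locally Lipschitz coercive NCP functions. Section 5 lists what remains open.

We use the Euclidean and spectral norms. We write $e$ for a vector of ones, $t_\pm=\max(\pm t,0)$, and $\Pi_S$ for the projection onto a closed convex set $S$.

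## 2 Uniqueness and positive definiteness

We use three facts from [7, Section 3.3].

- $M$ is a P matrix if and only if no $v\ne0$ satisfies $v_i(Mv)_i\le0$ for all $i$.
- If $M$ is a P matrix, then LCP$(M,q)$ has exactly one solution for every $q$.
- If $M$ is a P matrix, then some $d>0$ satisfies $Md>0$.

**Lemma 2.1** *Let $M$ be a P matrix. There is $c_M>0$ such that*

$$\|\min(x,Mx+q)\|\ge c_M\|x\|-\|q\|\quad\text{for all }x\ge0,\ q\in R^n. \tag{2.1}$$

*Consider a parametrized family of ERM problems with this matrix, continuous coercive NCP functions (possibly depending on the row), and uniformly bounded $q$. Suppose that the objective is jointly continuous in $x$ and the parameter. Then every problem has a solution. If all the solutions are unique, they depend continuously on the parameter.*

**Proof:** The continuous, positively homogeneous map $\min(x,Mx)$ vanishes only at $0$, and adding $q$ to its second argument changes it by at most $\|q\|$. This gives (2.1). Hence $F(x,q)\to\infty$ as $\|x\|\to\infty$, uniformly for bounded $q$. Solutions therefore exist and lie in a common compact set. A limit of solutions solves the limiting problem, which proves the last assertion. ∎

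For the rest of this section, $\phi$ is regular. The convergence in (R3) is uniform on bounded sets, since $\phi$ is Lipschitz near the origin. The function $\phi_0$ is positively homogeneous and Lipschitz on $H$, say with constant $L$, and

$$c|\min(a,b)|\le\phi_0(a,b)\le L|\min(a,b)|. \tag{2.2}$$

By (R2) and (R3), there are $\gamma>0$ and $\theta\ge0$ such that

$$\phi_0(a,-1)=\gamma(1-\theta a)+o(a)\quad\text{as }a\downarrow0. \tag{2.3}$$

Put $\psi_0=\phi_0^2$, and define $F_0$ as in (1.2) with $\phi_0$ in place of $\phi$. The next lemma will show that a rare, very negative value of $q$ acts as a linear perturbation of the objective.

**Lemma 2.2** *For $(a,b)\in H$ and $r\ge0$, let $D(a,b,r):=\psi_0(a,b-r)-\gamma^2r^2$. Then*

$$D(a,b,r)\ge-2\gamma Lr\|(a,b)\|. \tag{2.4}$$

*For every bounded subset of $H$ and every $\varepsilon>0$, there is $C$ such that, on this subset and for all $r\ge0$,*

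$$|D(a,b,r)-\psi_0(a,b)+2\gamma^2r(b+\theta a)|\le\varepsilon r+C\min(r,1). \tag{2.5}$$

**Proof:** We have $\phi_0(0,-r)=\gamma r$. Thus (2.4) follows from the Lipschitz property and the inequality $X^2-Y^2\ge2Y(X-Y)$. As $r\to\infty$, homogeneity and (2.3) give

$$\phi_0(a,b-r)=(r-b)\,\phi_0\Big(\frac a{r-b},-1\Big)=\gamma(r-b-\theta a)+o(1),$$

uniformly for bounded $(a,b)$. So the left side of (2.5) is at most $\varepsilon r$ for large $r$. On the remaining bounded interval, it is uniformly Lipschitz in $r$ and vanishes at $r=0$. ∎

We call a sequence $\{\omega_k\}$ of nonnegative scalar random variables *skewed* if each $\omega_k$ is bounded, $\mathbf E[\omega_k]>0$, and $\omega_k/\mathbf E[\omega_k]\to0$ in probability. Bernoulli variables with mean $1/k$ are an example.

We say that $\omega_k$ *admits a continuous selection* if a solution of (1.2) with $q=\bar q+T\omega_k$ can be chosen continuously on $\{(\bar q,T)\in R^n\times R^n\mid T<0\}$. For a P matrix, Lemma 2.1 shows that this is the case if all these problems have unique solutions.

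The following argument is in the spirit of proofs that Chebyshev sets are convex [2], which use continuity of minimizers under linear perturbations. Here the available perturbations fill only a cone, and they arise only as limits.

**Lemma 2.3** *Let $M$ be a P matrix, and suppose that infinitely many terms of a skewed sequence admit a continuous selection. Then for each $s>0$ there are $\bar x\ge0$ and a nonzero $\lambda\ge0$ such that*

1. *$\lambda_i=0$ whenever $\bar x_i>\min_j\bar x_j$;*
2. *$\bar x$ minimizes $F_0(x,(sI-M)\bar x)-2\gamma^2\lambda^T(M+\theta I)x$ over $x\ge0$.*

**Proof:** We use only indices $k$ for which a continuous selection exists, and put $\xi_k=\omega_k/\mathbf E[\omega_k]$. Fix $\delta\in(0,1]$ and let $\Delta=\{\lambda\ge0\mid e^T\lambda=\delta\}$. For $p\in[0,1]^n$ and $\lambda\in\Delta$, put

$$q(p)=(sI-M)p,\qquad q_k(p,\lambda)=q(p)-\xi_k(\lambda+e/k).$$

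Call $(x,p,\lambda)$ *consistent* if $p=\min(x,e)$ and $\lambda$ minimizes $p^T\lambda$ over $\Delta$. This condition is preserved under limits.

*Step 1.* Fix $k$ and $t>0$. Write the selected solution for the random vector $tq_k(p,\lambda)$ as $tX(p,\lambda)$. By Brouwer's theorem, the map

$$(p,\lambda)\mapsto\big(\min(X(p,\lambda),e),\ \Pi_\Delta(\lambda-p)\big)$$

has a fixed point in $[0,1]^n\times\Delta$. This gives a consistent triple in which $x$ minimizes $t^{-2}\mathbf E[F(tx,tq_k(p,\lambda))]$ over $R^n_+$.

As $t\downarrow0$, these objectives converge to $\mathbf E[F_0(x,q_k(p,\lambda))]$, uniformly for bounded $(x,p,\lambda)$. Their minimizers remain bounded by (R1) and (2.1). Passing to a subsequence, we obtain a consistent triple in which $x$ minimizes the limit. Equivalently, $x$ minimizes

$$G_k(x;p,\lambda):=\sum_i\mathbf E\big[D\big(x_i,(Mx+q(p))_i,\xi_k(\lambda_i+1/k)\big)\big].$$

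*Step 2.* We have $\mathbf E[\xi_k]=1$ and $\mathbf E[\min(2\xi_k,1)]\to0$. Hence (2.5) shows that $G_k$ converges, uniformly on bounded sets, to

$$G(x;p,\lambda):=F_0(x,q(p))-2\gamma^2\lambda^T\big((M+\theta I)x+q(p)\big).$$

For large $k$, the event $\{\xi_k\le1\}$ has probability at least $1/2$. Using (2.1) and (2.2) on this event and (2.4) on its complement, we find

$$G_k(x;p,\lambda)\ge\frac{c^2}2(c_M\|x\|-C)_+^2-C(1+\|x\|), \tag{2.6}$$

where $C$ is independent of $k,\delta,p,\lambda$. Since $G_k(0;p,\lambda)$ is bounded, the minimizers are bounded. A further limit gives a consistent triple in which $x$ minimizes $G(\cdot\,;p,\lambda)$.

*Step 3.* The bound (2.6) also holds for $G$, so the triples from Step 2 remain bounded as $\delta\downarrow0$. Let $(x,p,0)$ be an accumulation point. Then $p=\min(x,e)$, and $x$ minimizes $F_0(\cdot,q(p))$. Thus $x$ solves LCP$(M,q(p))$.

Put $d=x-p\ge0$, so that $Mx+q(p)=Md+sp$. If $d_i>0$, then $p_i=1$, and complementarity gives $(Md)_i=-s$. Therefore $d_i(Md)_i\le0$ for all $i$, and $d=0$. Now $Mx+q(p)=sx$, so complementarity forces $x=0$.

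It follows that, for small $\delta>0$, the triple from Step 2 has $x<e$ and hence $p=x$. This triple has both required properties. ∎

Let $\zeta$ be a point of the open positive quadrant. We say that $h$ *touches* a function $\psi$ at $\zeta$ if $h(\zeta)=\psi(\zeta)$ and, near $\zeta$, the function $h$ is $C^2$ and satisfies $h\ge\psi$. This way of testing a nonsmooth function comes from the theory of viscosity solutions [8].

**Lemma 2.4** *Under the assumptions of Lemma 2.3, let $h$ be a quadratic form that touches $\psi_0$ at a point $(1,s)$ and satisfies $\nabla h(1,s)\ge0$. Then*

$$\sum_{i=1}^nh(v_i,(Mv)_i)\ge0\quad\text{for all }v\in R^n. \tag{2.7}$$

**Proof:** Take $\bar x$ and $\lambda$ from Lemma 2.3. At $\bar x$, the $i$th term of $F_0$ is evaluated at $(\bar x_i,s\bar x_i)$. If $\bar x_i>0$, homogeneity shows that $h$ touches $\psi_0$ there and has a nonnegative gradient.

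Suppose that $Z:=\{i\mid\bar x_i=0\}$ is nonempty. Then $\lambda$ is supported on $Z$. Let $\Sigma$ be the diagonal matrix with entries $1$ on $Z$ and $-1$ elsewhere. Since $\Sigma M\Sigma$ is a P matrix, there is $d$ such that $d_i$ and $(Md)_i$ are both positive for $i\in Z$ and both negative for $i\notin Z$.

Move from $\bar x$ to $\bar x+td$, which is feasible for small $t>0$. The terms of $F_0$ indexed by $Z$ are $O(t^2)$. Comparison with $h$ shows that each other term increases by at most $O(t^2)$. The linear term changes by

$$-2\gamma^2t\sum_{i\in Z}\lambda_i\big((Md)_i+\theta d_i\big),$$

which is a negative multiple of $t$. This contradicts minimality, so $\bar x>0$.

Now replace $\psi_0$ by $h$ in the objective of Lemma 2.3. The resulting quadratic function majorizes that objective near $\bar x$ and agrees with it at $\bar x$. It therefore has an unconstrained local minimum at $\bar x$, which gives (2.7). ∎

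**Theorem 2.1** *For every regular $\phi$ there is $\alpha\ge1$, independent of $n$, with the following properties.*

1. *Let $M\notin\mathcal B_\alpha$ be a P matrix and let $\{\omega_k\}$ be skewed. For all large $k$, the variable $\omega_k$ admits no continuous selection. In particular, there are $\bar q$ and $T<0$ such that (1.2) with $q=\bar q+T\omega_k$ has at least two solutions.*
2. *$\mathcal U_2(\phi)\subseteq\mathcal B_\alpha$.*

**Proof:** By (2.2), $\psi_0(1,s)/s$ tends to zero as $s\downarrow0$ and as $s\to\infty$. Choose $S>1$ so that its values at $1/S$ and $S$ are smaller than its value at $1$. For sufficiently small $\varepsilon\in(0,1/(2S))$, the ratio

$$\frac{\psi_0(1,s)}{s-\varepsilon(1+s^2)}$$

has a positive denominator on $[1/S,S]$ and attains its maximum $K>0$ at an interior point $s$. Thus $h(a,b)=K(ab-\varepsilon a^2-\varepsilon b^2)$ touches $\psi_0$ at $(1,s)$, and

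$$\nabla h(1,s)=K(s-2\varepsilon,\ 1-2\varepsilon s)>0.$$

For this $h$, inequality (2.7) says that $M\in\mathcal B_\alpha$ with $\alpha=1/(2\varepsilon)$. Part 1 follows from Lemmas 2.4 and 2.1.

Let $M\in\mathcal U_2(\phi)$. If some $v\ne0$ satisfied $v_i(Mv)_i\le0$ for all $i$, then $v_+$ and $v_-$ would be distinct solutions for the constant vector $q=(Mv)_+-Mv_+$. So $M$ is a P matrix, and Part 1 with Bernoulli variables proves Part 2. ∎

**Theorem 2.2** *The following statements are equivalent.*

1. *$M$ is positive definite.*
2. *$M\in\mathcal U(\phi)$ for some regular NCP function $\phi$.*
3. *$M\in\mathcal U_2(\phi)$ for some regular NCP function $\phi$.*

**Proof:** Statement 2 implies Statement 3, which implies Statement 1 by Theorem 2.1.

The remaining implication is the known convexity argument for the implicit Lagrangian [1, 14], which we recall. For $\alpha>1$, let $\phi\ge0$ be the NCP function [13] given by

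$$\phi(a,b)^2=2\alpha ab-a^2-b^2+(a-\alpha b)_+^2+(b-\alpha a)_+^2.$$

It is positively homogeneous. On $H$, it equals $\sqrt{\alpha^2-1}\,|\min(a,b)|$ outside the sector $a/\alpha\le b\le\alpha a$. On that sector, it is the square root of a quadratic form that is positive there except at the origin. Hence $\phi$ is regular.

If $M$ is positive definite, choose $\alpha$ so that $2\alpha v^TMv-\|v\|^2-\|Mv\|^2$ is a positive definite form. The last two terms of $\phi^2$ are convex, so $f$ is strongly convex for every bounded random $q$. ∎

**Remark 2.1.** Theorem 2.1 also applies to continuous distributions. Let $\omega_k$ have density proportional to $(t+1/k)^{-2}$ on $[0,1]$. Then $\mathbf E[\omega_k]\sim(\log k)/k$ and $P(\omega_k>t)\le2/(kt)$, so the sequence is skewed. Since $T$ has no zero entry, the resulting problems satisfy the assumptions of [4, Theorem 3.1]. Thus the differentiability proved there for the "min" function does not restore uniqueness.

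## 3 The "min" function and the FB function

For these two functions, Lemma 2.4 gives the exact class of matrices.

**Theorem 3.1** *For $\phi(a,b)=\min(a,b)$, we have $\mathcal U(\phi)=\mathcal U_2(\phi)=\{I\}$.*

**Proof:** If $M=I$, then $F(x,q)=\|x-q_-\|^2$, so $f$ is strongly convex.

Conversely, let $M\in\mathcal U_2(\phi)$. As in the proof of Theorem 2.1, $M$ is a P matrix and Lemma 2.4 applies. Since $ab-\min(a,b)^2=\min(a,b)|a-b|$, the form $h(a,b)=ab-K(a-b)^2$ touches $\psi_0$ at $(1,1)$ for every $K>0$. Its gradient there is $(1,1)$. Hence

$$v^TMv\ge K\|Mv-v\|^2\quad\text{for all }v\text{ and all }K>0,$$

which gives $M=I$. ∎

The FB function is the case $\tau=2$ of the Kanzow-Kleinmichel family [11]

$$\phi^\tau(a,b)=a+b-\sqrt{(a-b)^2+\tau ab},\qquad0<\tau<4.$$

These functions are positively homogeneous, Lipschitz, semialgebraic and nondecreasing in each variable. They satisfy $|\phi^\tau(a,b)|\ge(1-\tau/4)|\min(a,b)|$ on $H$, so they are regular.

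**Theorem 3.2** *For $0<\tau<4$, we have $\mathcal U(\phi^\tau)=\mathcal U_2(\phi^\tau)=\mathcal B_{1+\sqrt\tau}$. In particular, the ERM problem with the FB function has a unique solution for every bounded random $q$ if and only if*

$$\|M-(1+\sqrt2)I\|\le\sqrt{2+2\sqrt2}.$$

**Proof:** Put $\kappa=\sqrt\tau/2$, $\alpha=1+2\kappa$ and

$$N(a,b)=\sqrt{\kappa^2(a+b)^2+(1-\kappa^2)(a-b)^2}-\kappa(a+b).$$

The square root is the one in the definition of $\phi^\tau$. Expanding the squares gives

$$\kappa\,\phi^\tau(a,b)^2=(1-\kappa)^2(2\alpha ab-a^2-b^2)+N(a,b)^2. \tag{3.1}$$

Near $(1,1)$ we have $N(a,b)^2=O((a-b)^4)$. Hence, for each $\varepsilon>0$, the form

$$h(a,b)=\frac{(1-\kappa)^2}{\kappa}(2\alpha ab-a^2-b^2)+\varepsilon(a-b)^2$$

touches $\psi_0=(\phi^\tau)^2$ at $(1,1)$ and has a positive gradient there. If $M\in\mathcal U_2(\phi^\tau)$, we apply Lemma 2.4 and let $\varepsilon\downarrow0$ to obtain $M\in\mathcal B_\alpha$.

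Conversely, let $M\in\mathcal B_\alpha$. Since $N$ is nonnegative and convex, (3.1) shows that $F(\cdot,q)$ is convex. Suppose that it is affine on a segment with direction $v\ne0$. Then

$$2\alpha v^TMv-\|v\|^2-\|Mv\|^2=0, \tag{3.2}$$

and each $N(x_i,(Mx+q)_i)^2$ is affine on the segment. A nonnegative convex function with an affine square is constant.

The positive level sets of $N$ are parabolas and contain no segment. Its zero set is the ray $a=b\ge0$. In either case $(Mv)_i=v_i$. The left side of (3.2) then equals $(2\alpha-2)\|v\|^2>0$, a contradiction.

Thus every $F(\cdot,q)$ is strictly convex, and so is $f$. Lemma 2.1 gives existence. ∎

**Remark 3.1.** For symmetric $M$, the FB condition says that all eigenvalues lie between $1+\sqrt2-\sqrt{2+2\sqrt2}\approx0.217$ and $1+\sqrt2+\sqrt{2+2\sqrt2}\approx4.612$. Thus $I$ has the uniqueness property and $5I$ does not, although multiplying all data by 5 leaves (1.1) unchanged.

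## 4 General NCP functions

We now assume only that the NCP functions are locally Lipschitz and coercive. In this class, uniqueness implies neither convexity nor positive semidefiniteness.

**Theorem 4.1** *Let*

$$\phi(a,b)=\sqrt{a^2b^2+64b_-^4+a_-^2},\qquad M=\begin{pmatrix}1&\sqrt5\\0&1\end{pmatrix}.$$

*Then $\phi$ is a locally Lipschitz coercive NCP function and $M\in\mathcal U(\phi)$. However, $M$ is indefinite and $F(\cdot,0)$ is not convex on $R^2_+$.*

**Proof:** The properties of $\phi$ are immediate, and $(1,-1)M(1,-1)^T=2-\sqrt5<0$. On $H$, half the second derivative of $\phi^2$ in the direction $(u,w)$ is

$$b^2u^2+4ab\,uw+(a^2+384b_-^2)w^2. \tag{4.1}$$

It follows that the Hessian of $F(\cdot,0)$ is indefinite at and near $x=(1,0)$.

Fix a bounded random $q$ and write $f(x)=f_1(x)+g(x_2)$, according to the two rows. Since $384t^2-4at\ge-a^2/96$ for all $t$, expression (4.1) with $u=w=1$ is at least

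$$b^2+4ab_++\tfrac{95}{96}a^2. \tag{4.2}$$

So $f_1$ is strictly convex in $x_1$, and $g$ is strictly convex. The minimizer in $V(s):=\min_{a\ge0}f(a,s)$ is therefore unique and continuous in $s$. By Danskin's theorem, for $s>0$ the derivative $V'(s)$ exists and equals $\partial_2f$ at this minimizer.

A solution exists by Lemma 2.1. If there were two, their second components would differ, and $V$ would have a local maximum at some $s>0$ between them. Let $a$ be the corresponding minimizer. At $(a,s)$ we have

$$\partial_2f=0,\qquad\partial_1f\ge0,\qquad a\,\partial_1f=0. \tag{4.3}$$

We obtain a contradiction by showing that $s$ is a strict local minimizer of $V$.

Put $b=a+\sqrt5s+q_1$ and $\sigma=\mathbf E[b^2]$. If $\sigma=0$, then $f_1$ and its gradient vanish at $(a,s)$. Hence $g'(s)=0$, and $V(s')\ge g(s')>g(s)=V(s)$ for $s'\ne s$.

If $\sigma>0$, it suffices by (4.3) to show that $\nabla^2f(a,s)$ is positive definite. For $a=0$ this follows from (4.1) and $g''(s)>0$. So let $a>0$, and put $K=(a^2\sigma^2/4)^{1/3}$.

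Conditions (4.3) give $g'(s)=2\sqrt5\,a\sigma$. Let $Y=\mathbf E[(s+q_2)^2+s(s+q_2)_+]$. Direct differentiation gives $g'(s)\le2sY$. By (4.2) and the arithmetic-geometric mean inequality,

$$\tfrac12g''(s)\ge Y+\tfrac{95}{96}s^2\ge3\Big(\tfrac{95}{96}\cdot\tfrac{s^2Y^2}{4}\Big)^{1/3}\ge3\big(\tfrac{475}{96}\big)^{1/3}K>5K. \tag{4.4}$$

Let $Q(u,w)$ be the expectation of (4.1) for the first row. We claim that

$$Q(u,w)\ge-K(w-u)^2. \tag{4.5}$$

We use the elementary inequality

$$Au^2+2Buw+Cw^2\ge\frac{AC-B^2}{A+2B+C}(w-u)^2\qquad(A+2B+C>0).$$

If $uw<0$, put $\beta=\sqrt\sigma$. Then

$$Q\ge\beta^2u^2+4a\beta uw+a^2w^2\ge-\frac{3a^2\beta^2}{a^2+4a\beta}(w-u)^2,$$

and (4.5) follows from $a^2+2a\beta+2a\beta\ge3(4a^4\beta^2)^{1/3}$.

If $uw\ge0$, put $\beta=(\mathbf E[b_-^2])^{1/2}\le\sqrt\sigma$. Then

$$Q\ge\beta^2u^2-4a\beta uw+(a^2+384\beta^2)w^2\ge\frac{\beta^2(384\beta^2-3a^2)}{385\beta^2-4a\beta+a^2}(w-u)^2.$$

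The denominator is at least $95a^2/96$, so the fraction is at least $-288\beta^2/95$. It is negative only if $a^2>128\beta^2$, and then $K\ge32^{1/3}\beta^2\ge288\beta^2/95$. This proves (4.5).

A direction $v$ corresponds to $u=v_1$ and $w=v_1+\sqrt5v_2$. By (4.4) and (4.5), $v^T\nabla^2f(a,s)v>0$ when $v_2\ne0$. When $v_2=0\ne v_1$, the same conclusion follows from (4.2). ∎

We next show that no choice of locally Lipschitz coercive functions can handle a certain P matrix. Let

$$A=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix},\qquad J=\begin{pmatrix}I_3\\-e^T\end{pmatrix}\in R^{4\times3},\qquad M^*=\begin{pmatrix}A&0&0\\J&I_4&0\\0&-e^T&1\end{pmatrix}.$$

The cyclic matrix $A$ is a familiar example of a P matrix with eigenvalues in the left half-plane. Its principal minors are $1$ and $28$. Since $M^*$ is block triangular, it is also a P matrix.

Fix locally Lipschitz coercive NCP functions $\phi_1,\dots,\phi_8$, put $\psi_i=\phi_i^2$, and consider

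$$\min_{x\ge0}\ \sum_{i=1}^8\mathbf E[\psi_i(x_i,(M^*x+q)_i)]. \tag{4.6}$$

Write $x=(u,w,z)\in R^3\times R^4\times R$. Noise in rows 4 to 7 will push $u$ in any prescribed direction, while the last row holds $w$ at zero. Let $\mathcal Q$ be the set of random vectors whose first three components are constant and whose last five are independent with continuous, compactly supported densities. We write $\nabla^2h(\zeta)[d]$ for $d^T\nabla^2h(\zeta)d$.

**Lemma 4.1** *Suppose that (4.6) has a unique solution for every $q\in\mathcal Q$. Then there are $C_1,r_1>0$ with the following property. If $h_i$ touches $\psi_i$ at a point $\zeta_i$ with $\|\zeta_i\|\le r_1$ for $i=1,2,3$, then for all $v\in R^3$,*

$$\sum_{i=1}^3\nabla^2h_i(\zeta_i)[(v_i,(Av)_i)]\ge-C_1\|v\|^2\sum_{i=1}^3\|\nabla h_i(\zeta_i)\|. \tag{4.7}$$

**Proof:** Let $p\in R^3$ denote the first three components of $q$, and put $F_A(u,p)=\sum_{i=1}^3\psi_i(u_i,(Au+p)_i)$. Fix a $C^\infty$ probability density $\rho$ that is positive exactly on $(0,1)$.

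*Step 1: rows 4 to 7.* For $k=1,\dots,4$, let

$$m_k(a,t)=\int\psi_{3+k}(a,t+\eta)\rho(\eta)\,d\eta.$$

This function is locally Lipschitz, and it is positive for $a>0$. The function $m_k(0,\cdot)$ is smooth, zero on $[0,\infty)$ and positive on $(-\infty,0)$. Choose $t_k$ at which its derivative is negative, and denote this derivative by $-\gamma_k$.

For $\lambda\in R^3$, put $\mu_4=\max(0,-\lambda_1,-\lambda_2,-\lambda_3)$ and $\mu_k=\lambda_k+\mu_4$ for $k\le3$. Then $J^T\mu=\lambda$ and $0\le\mu_k\le2\|\lambda\|$. Put $\varepsilon_k=\mu_k/\gamma_k$. For small $\lambda$, we give $q_{3+k}$ the density

$$(1-\varepsilon_k)\rho(\cdot-1)+\varepsilon_k\rho(\cdot-t_k).$$

Row $3+k$ then contributes

$$(1-\varepsilon_k)\,m_k(w_k,w_k+(Ju)_k+1)+\varepsilon_k\,m_k(w_k,w_k+(Ju)_k+t_k). \tag{4.8}$$

If $w=0$ and $\|u\|\le1/2$, the first term vanishes, and the four rows together contribute

$$\Gamma_\lambda(u):=\sum_k\varepsilon_km_k(0,(Ju)_k+t_k).$$

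We have $\nabla\Gamma_\lambda(0)=-\lambda$. There are constants $C_0>0$ and $\delta\in(0,1/2]$, independent of $\lambda$, such that

$$\|\nabla^2\Gamma_\lambda(u)\|\le C_0\|\lambda\|,\qquad\|\nabla\Gamma_\lambda(u)+\lambda\|\le\tfrac12\|\lambda\|\qquad(\|u\|\le\delta). \tag{4.9}$$

There is also $\nu>0$ such that the conditions $u,w\ge0$, $\|p\|\le\nu$ and

$$F_A(u,p)+\tfrac12\sum_km_k(w_k,w_k+(Ju)_k+1)\le\nu \tag{4.10}$$

imply $\|u\|<\delta$ and $e^Tw<1$. Otherwise, take counterexamples with $\nu\downarrow0$. Coercivity bounds first $u$ and then $w$. An accumulation point satisfies $F_A(u,0)=0$, so $u=0$. Positivity of $m_k$ for $a>0$ then gives $w=0$, a contradiction.

*Step 2: the last row.* Let

$$V(t)=\min_{z\ge0}\int\psi_8(z,z+t+\eta)\rho(\eta)\,d\eta.$$

By coercivity, the minimum is attained and $V$ is continuous. Moreover, $V(0)=0$ and $V(t)>0$ for $t<0$. Choose $c_0>0$ with $2c_0<\min\{\nu/2,\ \min_{[-2,-1]}V\}$, and let $t_0$ minimize $V(t)+c_0t$ on $[-2,0]$. Comparison with $t=0$ gives $V(t_0)\le2c_0$. Hence $t_0>-1$, and

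$$V(t_0)<\nu/2,\qquad V(t_0-t)\ge V(t_0)+c_0t\quad(0\le t\le1). \tag{4.11}$$

We give $q_8$ the density $\rho(\cdot-t_0)$. After minimization over $z$, the last row contributes $V(t_0-e^Tw)$.

*Step 3: elimination of $w$.* Let $\Lambda$ be a common Lipschitz constant of the functions $a\mapsto m_k(a,a+t+t_k)$ on $[0,1]$, for $|t|\le1$. Choose $\ell>0$ and $r_0\in(0,\nu]$ so that, whenever $\|\lambda\|\le\ell$ and $\|p\|\le r_0$,

$$\varepsilon_k\le\tfrac12,\qquad\varepsilon_k\Lambda<c_0,\qquad F_A(0,p)+\Gamma_\lambda(0)\le\nu/2.$$

Taking $u=0$ and $w=0$ shows that the optimal value of (4.6) is at most $\nu$. The solution therefore satisfies (4.10), so $\|u\|<\delta$ and $e^Tw<1$.

Replace $w$ by $0$ and minimize again over $z$. The first terms in (4.8) drop to zero. The second terms rise by at most $\sum_k\varepsilon_k\Lambda w_k$. By (4.11), the last row falls by at least $c_0e^Tw$. Thus the solution has $w=0$.

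Consequently, its first block $U(p,\lambda)$ minimizes

$$F_A(u,p)+\Gamma_\lambda(u)\quad\text{over }u\ge0,\ \|u\|\le\delta. \tag{4.12}$$

By uniqueness and Lemma 2.1, $U$ is continuous.

*Step 4: every point near the origin is a minimizer.* Let $\Lambda'$ be a Lipschitz constant of $\sqrt{F_A(\cdot,p)}$ on the feasible set of (4.12), valid for $\|p\|\le r_0$. Choose $0<r<\min(r_0,\delta)$ so that

$$2\Lambda'\sqrt{F_A(u,p)}<\ell/2\quad\text{whenever }u\ge0,\ \|u\|\le r,\ \|p\|\le r.$$

Fix such $u$ and $p$, and let $S=\{\lambda\mid\|\lambda\|\le\ell\}$. The map $\lambda\mapsto\Pi_S(\lambda+u-U(p,\lambda))$ has a fixed point $\lambda\in S$. Write $U=U(p,\lambda)$.

If $U\ne u$, then $\|\lambda\|=\ell$ and $u-U$ is a positive multiple of $\lambda$. By (4.9),

$$\Gamma_\lambda(U)-\Gamma_\lambda(u)\ge\tfrac\ell2\|U-u\|.$$

On the other hand,

$$F_A(u,p)-F_A(U,p)\le2\sqrt{F_A(u,p)}\,\Lambda'\|U-u\|<\tfrac\ell2\|U-u\|.$$

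These inequalities contradict the minimality of $U$ in (4.12). Hence $U=u$.

*Step 5.* Write $\zeta_i=(a_i,b_i)$, and put $u=a$ and $p=b-Aa$. If $r_1$ is small enough, Step 4 provides $\lambda$ for which $u$ is an interior minimizer of (4.12). Let $h(u')=\sum_ih_i(u'_i,(Au'+p)_i)$. Then $h+\Gamma_\lambda$ has an unconstrained local minimum at $u$.

The first-order condition and (4.9) give $\|\lambda\|\le2\|\nabla h(u)\|$. The second-order condition then gives

$$\nabla^2h(u)[v]\ge-2C_0\|\nabla h(u)\|\,\|v\|^2.$$

This proves (4.7) with $C_1=2C_0(1+\|A\|)$. ∎

**Theorem 4.2** *For every choice of locally Lipschitz coercive NCP functions $\phi_1,\dots,\phi_8$, there is $q\in\mathcal Q$ such that the ERM problem (4.6) with the P matrix $M^*$ has at least two solutions.*

**Proof:** Solutions exist by Lemma 2.1. Suppose that they are always unique, so that (4.7) holds.

Add (4.7) for $v=(1,-1,0)$, $(0,1,-1)$ and $(-1,0,1)$. In each row, the pair $(v_i,(Av)_i)$ runs through $(1,-2)$, $(0,3)$ and $(-1,-1)$. Therefore

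$$\sum_{i=1}^3\big(\mathcal Lh_i(\zeta_i)+6C_1\|\nabla h_i(\zeta_i)\|\big)\ge0,\qquad\mathcal Lh:=2h_{aa}-2h_{ab}+14h_{bb}. \tag{4.13}$$

We use a barrier of Phragmén-Lindelöf type. Put $\eta=1/26$, $s=a+b$ and $W(a,b)=ab\,s^\eta$. In the open positive quadrant, $\|\nabla W\|\le2s^{1+\eta}$ and

$$\begin{aligned}\mathcal LW&=\eta(28a+4b)s^{\eta-1}-2(1+\eta)s^\eta+14\eta(\eta-1)ab\,s^{\eta-2}\\&\le(26\eta-2)s^\eta=-s^\eta.\end{aligned}$$

Choose $r_2\in(0,r_1]$ with $12C_1r_2<1$, and let $\Delta=\{(a,b)\ge0\mid a+b\le r_2\}$. Call a row $i\le3$ *flat* if $\psi_i\le KW$ on $\Delta$ for some $K$.

Suppose that row $i$ is not flat. Since $\phi_i$ is Lipschitz on $\Delta$ and vanishes on both axes, $\psi_i\le C\min(a,b)^2\le Cab$ there. With $K=Cr_2^{-\eta}$, the function $\psi_i-KW$ is nonpositive on the boundary of $\Delta$ and positive somewhere. It thus has an interior maximizer $\zeta_i$. For a suitable constant, $h_i=KW+\text{const}$ touches $\psi_i$ at $\zeta_i$, and its term in (4.13) is at most

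$$Ks^\eta(-1+12C_1s)<0.$$

Suppose instead that row $i$ is flat. There is $K'>0$ such that, for all small $t$, we have $0\le\psi_i\le K't^{2+\eta}$ on the disc with center $(2t,2t)$ and radius $t$. The function

$$\psi_i(\zeta)-2K't^\eta\|\zeta-(2t,2t)\|^2$$

is negative on the boundary of this disc and nonnegative at its center, so it has an interior maximizer. Letting $t\downarrow0$, we obtain functions that touch $\psi_i$ in $\Delta$ with arbitrarily small gradient and Hessian.

If some row were not flat, these choices would contradict (4.13). So all three rows are flat, and we may let the contributions of rows 2 and 3 in (4.7) tend to zero. Given a unit vector $d\in R^2$, take $v=(d_1,(d_2-d_1)/3,0)$. Then $(v_1,(Av)_1)=d$ and $\|v\|^2\le2$. It follows that

$$\nabla^2h(\zeta)[d]\ge-2C_1\|\nabla h(\zeta)\| \tag{4.14}$$

whenever $h$ touches $\psi_1$ at a point $\zeta\in\Delta$.

Finally, put $t=r_2/2$ and $\varrho(\zeta)=\|\zeta-(t,t)\|$. Consider $\psi_1\varrho^N$ on the region $\{\zeta\in[0,t]^2\mid\varrho(\zeta)\ge t\}\subset\Delta$. This function vanishes on the axes. At $(t/4,t/4)$ we have $\psi_1>0$ and $\varrho>t$, so for large $N$ its value there exceeds all its values on the arc $\varrho=t$. It therefore attains its maximum $K>0$ at an interior point $\zeta$, and $h=K\varrho^{-N}$ touches $\psi_1$ there.

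For a unit vector $d$ orthogonal to $\zeta-(t,t)$,

$$\nabla^2h(\zeta)[d]=-\frac{\|\nabla h(\zeta)\|}{\varrho(\zeta)}<-12C_1\|\nabla h(\zeta)\|,$$

because $\varrho(\zeta)<r_2$ and $\nabla h(\zeta)\ne0$. This contradicts (4.14). ∎

**Remark 4.1.** The functions in Theorem 4.2 may be designed with full knowledge of $M^*$. In particular, the theorem covers all positive weightings of the residuals and all positive rescalings of the rows and variables. Every random vector in $\mathcal Q$ has the form $\bar q+T\omega$, where $\omega$ has a continuous density on a box, as in [4, Theorem 2.3].

## 5 Concluding remarks

For a fixed P matrix, the expected value method always gives one solution, which depends continuously on $\mathbf E[q]$. We have shown that ERM requires more of the matrix. With a suitable regular NCP function, uniqueness for all bounded random $q$ is attainable exactly for positive definite matrices, and no single regular function serves all of them. Allowing arbitrary locally Lipschitz coercive functions adds at least one indefinite matrix, but still excludes some P matrices.

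Two questions remain open. The first is to describe the union of the classes $\mathcal U(\phi)$ over all locally Lipschitz coercive $\phi$. The second concerns restricted noise. Our necessity proofs use rare events and locate the offending distributions by a fixed point argument. They do not determine the corresponding matrix classes when the noise must be, for example, uniform or Gaussian.
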